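\documentclass[12pt,reqno]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\pa}{pa}
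\DeclareMathOperator{\sat}{Sat}
\DeclareMathOperator{\glo}{global}
\DeclareMathOperator{\per}{per}

\title[The context-specific Hammersley--Clifford theorem]
{A short proof of the context-specific Hammersley--Clifford theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Alexandr, Duarte and Vill proved that the ideal of a decomposable
context-specific model, that is, of a balanced CStree, is generated by the
binomials of its saturated independence statements. We give a short and
self-contained proof that needs neither toric fiber products nor earlier
results on balanced trees. Every outcome of a CStree determines a directed
acyclic graph, and we show that the tree is balanced exactly when all of these
graphs are perfect. As a consequence, the statement of each stage extends to a
saturated one, and a sorting argument shows that these extensions give a Markov
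basis. The same statements yield a short proof that directed moralization
preserves the model.
\end{abstract}

\maketitle

\section{Introduction}

A discrete graphical model is a family of distributions for random variables
$X_1,\ldots,X_p$ whose conditional independence relations are recorded by a
graph. The model is decomposable when the graph can be taken to be a
\emph{perfect} directed acyclic graph (DAG), one in which any two parents of a
vertex are adjacent. The ideal of a decomposable model is generated by the
quadratic binomials of its \emph{saturated} independence statements, those that
mention every variable \cite{Dob03,GMS06}.

An independence relation may also hold only for certain values of the
conditioning variables. This is context-specific independence (CSI)
\cite{BFGK96}. Staged trees \cite{SA08} can express such relations, and the
CStrees of Duarte and Solus \cite{DS22} are the staged trees in which every
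stage is obtained by fixing the values of some variables. Alexandr, Duarte and
Vill \cite{ADV} call the model $\MM(\TT)$ of a balanced CStree $\TT$ a
\emph{decomposable context-specific model}. Their main theorem is the following
\cite[Theorems 1.1 and 5.3, Remark 5.4]{ADV}.

\begin{theorem}[Context-specific Hammersley--Clifford]\label{thm:HC}
Let $\TT$ be a balanced CStree. The quadratic binomials of the saturated CSI
statements of $\TT$ generate the homogeneous vanishing ideal of $\MM(\TT)$ and
form a Markov basis for it. A distribution, possibly with zero entries,
factorizes according to $\TT$ exactly when it is a zero of these binomials.
\end{theorem}

The proof in \cite{ADV}, which is the only one we know, builds on three earlier
results. Duarte and G\"orgen \cite{DG20} showed that the ideal of a balanced
tree is the kernel of a monomial map. Ananiadi and Duarte \cite{AD21} wrote
this kernel as an iterated toric fiber product, and Sullivant \cite{S07} showed
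how generators lift to such a product. An analysis of multidegrees then matches
each lifted generator with a CSI statement. G\"orgen, Maraj and Nicklasson
\cite{GMN22} found Gr\"obner bases of degree at most two for all balanced
staged trees, but their binomials are described by paths in the tree, so this
last step would still be needed.

We prove Theorem~\ref{thm:HC} from the definitions, without any of these
results. To each outcome $\xx$ we attach a DAG $G_\xx$, in which the parents of
$k$ are the variables fixed by the stage that $\xx$ visits just before $X_k$ is
drawn. The argument has three steps.
\begin{enumerate}
\item If $\TT$ is balanced, then every $G_\xx$ is perfect
(Lemma~\ref{lem:perfect}).
\item Hence, in the context of any stage, the remaining variables split into
two independent blocks (Lemmas~\ref{lem:split} and~\ref{lem:sigma}).
\item Exchanging such blocks turns a sample into any other sample with the same
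sufficient statistics, one coordinate at a time (Theorem~\ref{thm:main}).
\end{enumerate}
This proves a little more than Theorem~\ref{thm:HC}: one explicit saturated
statement per stage is enough to generate the ideal. It also gives a graphical
criterion for balance.

\begin{theorem}\label{thm:criterion}
A CStree is balanced if and only if $G_\xx$ is perfect for every
outcome~$\xx$.
\end{theorem}

For the tree of a single DAG this is \cite[Theorem 3.1]{DS21}. The analogous
statement with minimal context DAGs in place of the $G_\xx$ is false
\cite[Example 3.6]{ADV}. Finally, our saturated statements visibly survive
directed moralization, so we also recover the other main results of
\cite[Theorems 1.2, 1.3 and 5.13]{ADV}. The precise version of the next
statement is Theorem~\ref{thm:moral}.

\begin{theorem}\label{thm:intro-moral}
The minimal context DAGs of a balanced CStree can be made perfect by repeated
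directed moralization without changing the CSI statements that they jointly
imply. Thus the model is cut out by finitely many decomposable DAG models, each
imposed in its own context.
\end{theorem}

Several ideas in the proof come from earlier work. Lemma~\ref{lem:perfect}
adapts the argument given for a single DAG in \cite[Theorem 3.1]{DS21}, where
the coordinates indexed by the descendants of a vertex are also exchanged as a
block. The use of two intersecting stages in Lemma~\ref{lem:split} and of
absorption and contraction in Lemma~\ref{lem:sigma} follows
\cite[Proposition 4.6 and Theorem 5.3]{ADV}, and a related dichotomy for
balanced trees is \cite[Theorem 3.1]{GMN22}. Our moves are context-specific
versions of Dobra's data swaps \cite{Dob03}, and graphs that depend on an
assignment of values go back at least to \cite{BFGK96}. The simplification
comes from asking for perfection one outcome at a time. This produces the
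saturated statements first, so no generators have to be lifted or matched.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:comb} carries
out steps (1) and (2). Section~\ref{sec:alg} carries out step (3) and deduces
the three theorems above. Background on $d$-separation, for which we refer to
\cite{L96}, is needed only in Section~\ref{sec:moral}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Write $[n]=\{1,\ldots,n\}$. The variable $X_i$ takes values in $[d_i]$, where
$d_i\ge2$ as usual for staged trees. For $A\subseteq[p]$ put
$\RR_A=\prod_{i\in A}[d_i]$. The elements of $\RR=\RR_{[p]}$ are
\emph{outcomes}, and $\xx_A$ is the restriction of an outcome $\xx$ to $A$.
Assignments to disjoint sets of variables are combined by juxtaposition. Our
ideals lie in $\R[p_\xx:\xx\in\RR]$. For $\ba\in\RR_A$ we write $p_{\ba+}$ for
the sum of all $p_\xx$ with $\xx_A=\ba$, and $f_{\ba+}$ for its value at a
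distribution $f=(f_\xx)_{\xx\in\RR}$.

\subsection{Context-specific independence statements}
Let $A,B,U,C\subseteq[p]$ be disjoint and let $\bc\in\RR_C$. The polynomials of
the \emph{CSI statement}
\[
X_A\ind X_B\mid X_U,\ X_C=\bc
\]
are the $2\times2$ minors of the matrices
$(p_{\ba\bb\mathbf{u}\bc+})_{\ba\in\RR_A,\,\bb\in\RR_B}$ for
$\mathbf{u}\in\RR_U$. A distribution \emph{satisfies} the statement if it is a
zero of these minors. We call $X_C=\bc$ the \emph{context} of the statement.
The statement is \emph{saturated} if $A\cup B\cup U\cup C=[p]$, in which case
the minors are differences of monomials. It is \emph{trivial} if $A$ or $B$ is
empty. The ideal generated by the polynomials of a statement, or of a set of
statements, $\Sigma$ is denoted by $I_\Sigma$.

The following rules, the \emph{CSI axioms} \cite[Section 3.2]{DS22}, are valid
for positive distributions. The first five are the usual rules of conditional
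independence inside a fixed context, which we omit from the notation along with
the letter $X$.
\begin{itemize}
\item \emph{Symmetry:} $A\ind B\mid U$ implies $B\ind A\mid U$.
\item \emph{Decomposition:} $A\ind B\cup W\mid U$ implies $A\ind B\mid U$.
\item \emph{Weak union:} $A\ind B\cup W\mid U$ implies $A\ind B\mid U\cup W$.
\item \emph{Contraction:} $A\ind B\mid U\cup W$ and $A\ind W\mid U$ imply
$A\ind B\cup W\mid U$.
\item \emph{Intersection:} $A\ind B\mid U\cup W$ and $A\ind W\mid U\cup B$
imply $A\ind B\cup W\mid U$.
\item \emph{Specialization:} $X_A\ind X_B\mid X_{U\cup W},X_C=\bc$ implies
$X_A\ind X_B\mid X_U,X_{C\cup W}=\bc\mathbf{w}$ for every
$\mathbf{w}\in\RR_W$.
\item \emph{Absorption:} the latter statements, taken for all
$\mathbf{w}\in\RR_W$, imply the former.
\end{itemize}
Symmetry and decomposition also hold for distributions with zeros, since
transposing a matrix or summing groups of its columns does not raise its rank.

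\subsection{CStrees}
Consider the rooted tree whose vertices are the strings $x_1\cdots x_k$ in
$\RR_{[k]}$ for $0\le k\le p$, with an edge $v\to vs$ for each
$v\in\RR_{[k-1]}$ and $s\in[d_k]$. Its leaves are the outcomes.

\begin{definition}
A \emph{CStree} $\TT$ is this tree together with, for each $k\in[p]$, a
partition of $\RR_{[k-1]}$ into sets of the form
\[
S=\{v\in\RR_{[k-1]}:v_C=\bc\},\qquad C\subseteq[k-1],\quad\bc\in\RR_C.
\]
We call $S$ a \emph{$k$-stage} with \emph{context} $X_C=\bc$. For $v\in S$ the
edge $v\to vs$ has the \emph{label} $\theta_{S,s}$. Labels of different pairs
$(S,s)$ are different indeterminates.
\end{definition}

A stage determines its context, because all $d_i\ge2$. The \emph{stage
statement} of $S$ is
\[
X_k\ind X_{[k-1]\setminus C}\mid X_C=\bc.
\]
Let $\J(\TT)$ be the closure of the stage statements under the CSI axioms;
closures are understood to contain all trivial statements. Let $\sat(\TT)$ be
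the set of saturated statements in $\J(\TT)$.

For a vertex $v$, let $m(v)$ be the product of the labels on the path from the
root to $v$. A distribution $f$ \emph{factorizes} according to $\TT$ if one can
substitute a probability vector for $(\theta_{S,s})_s$ at each stage $S$ so
that $f_\xx=m(\xx)$ for all $\xx\in\RR$. The model $\MM(\TT)$ consists of the
positive distributions that factorize. The next lemma is the chain rule.

\begin{lemma}\label{lem:chain}
A distribution $f$ factorizes according to $\TT$ if and only if it satisfies
all stage statements.
\end{lemma}

\begin{proof}
The statement of a $k$-stage $S$ says that the nonnegative matrix
$(f_{vs+})_{v\in S,\,s\in[d_k]}$ has rank at most one. Equivalently, there is a
probability vector $(\theta_{S,s})_s$ with $f_{vs+}=f_{v+}\theta_{S,s}$ for all
$v\in S$ and $s\in[d_k]$. Applying these equations along the path to $\xx$
gives $f_\xx=m(\xx)$. Conversely, if $f$ factorizes, then summing out
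$x_p,x_{p-1},\ldots$ in turn gives $f_{v+}=m(v)$ for every vertex $v$, and the
equations follow.
\end{proof}

\subsection{The ideal of a CStree}
Define the monomial map
\[
\varphi_\TT\colon\R[p_\xx:\xx\in\RR]\to\R[\theta_{S,s}:S,s],
\qquad p_\xx\mapsto m(\xx),
\]
and let $\psi_\TT$ be its composition with the quotient by the relations
$\sum_s\theta_{S,s}=1$. The positive parameters form a nonempty open subset of
the affine space defined by these relations, so $\ker(\psi_\TT)$ consists of
the polynomials that vanish on $\MM(\TT)$. Let $P_\TT$ be the ideal generated
by the homogeneous ones. Modulo $\sum_\xx p_\xx-1$ every polynomial is
congruent to a homogeneous one, so
\[
\ker(\psi_\TT)=P_\TT+\Big\langle\sum_\xx p_\xx-1\Big\rangle.
\]
It is customary to drop the last generator and to write $\ker(\psi_\TT)$ for
$P_\TT$ \cite[Section 3.2]{DG20}, and the results of \cite{ADV} are to be read
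in this way. We keep separate symbols. By Lemma~\ref{lem:chain} and the
validity of the axioms,
\begin{equation}\label{eq:sound}
I_{\J(\TT)}\subseteq P_\TT.
\end{equation}

\subsection{Balanced CStrees}
For a vertex $v$, let $t(v)$ be the sum, over all paths from $v$ to a leaf, of
the product of the labels on the path. Thus $\varphi_\TT(p_{v+})=m(v)t(v)$.

\begin{definition}
A CStree is \emph{balanced} if, for every $k\in[p]$, all $v,w$ in a common
$k$-stage and all $s,r\in[d_k]$, the identity
\begin{equation}\label{eq:balanced}
t(vs)\,t(wr)=t(vr)\,t(ws)
\end{equation}
holds in the polynomial ring in the labels.
\end{definition}

\section{Combinatorics of balanced CStrees}\label{sec:comb}

In this section we turn the balanced condition into a property of graphs, and
we use that property to extend each stage statement to a saturated statement.

\subsection{The DAG of an outcome}
For an outcome $\xx$, let $S_k(\xx)$ be the $k$-stage containing
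$x_1\cdots x_{k-1}$, and let $\theta_k(\xx)=\theta_{S_k(\xx),x_k}$, so that
$m(\xx)=\prod_k\theta_k(\xx)$.

\begin{definition}
Let $\pa_\xx(k)\subseteq[k-1]$ be the set of indices fixed by the context of
$S_k(\xx)$. The DAG $G_\xx$ has vertex set $[p]$ and an edge $i\to k$ for each
$i\in\pa_\xx(k)$.
\end{definition}

By the definition of a stage, for any two outcomes $\xx$ and $\yy$,
\begin{equation}\label{eq:stage}
S_k(\yy)=S_k(\xx)\quad\Longleftrightarrow\quad
\yy\text{ agrees with }\xx\text{ on }\pa_\xx(k).
\end{equation}

\begin{example}\label{ex:running}
The balanced tree of \cite[Example 3.6]{ADV} has four variables with values in
$\{0,1\}$. Its $2$-stages and its $3$-stages have the contexts $X_1=a$, and its
$4$-stages have the contexts $X_1X_2=0a$ and $X_1X_3=1a$, for $a\in\{0,1\}$.
Every $G_\xx$ contains the edges $1\to2$, $1\to3$ and $1\to4$. The only other
edge is $2\to4$ if $x_1=0$, and $3\to4$ if $x_1=1$. Both graphs are perfect.
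Their union, which is the DAG of the empty context in \cite{ADV}, is not.
\end{example}

\begin{lemma}\label{lem:perfect}
If $\TT$ is balanced, then $G_\xx$ is perfect for every outcome $\xx$.
\end{lemma}

\begin{proof}
Suppose that $i<j$ lie in $\pa_\xx(k)$ and that $i\notin\pa_\xx(j)$. Put
$v=x_1\cdots x_{j-1}$, and let $w$ differ from $v$ in the $i$th entry only.
Then $v$ and $w$ lie in the same $j$-stage. Take $s=x_j$ and $r\ne s$. The
label $\theta_k(\xx)$ occurs in $t(vs)$. By \eqref{eq:stage} it lies only on
paths to outcomes that agree with $\xx$ at both $i$ and $j$, so it occurs in
neither $t(vr)$ nor $t(ws)$. Hence it occurs on just one side of
\eqref{eq:balanced}, a contradiction.
\end{proof}

\subsection{One saturated statement per stage}
Throughout this subsection, $\TT$ is a CStree for which every $G_\xx$ is
perfect, and $S$ is a $k$-stage with context $X_C=\bc$.

\begin{lemma}\label{lem:split}
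There is a partition $[p]\setminus C=A\sqcup B$, with $\min A=k$ and $B$
possibly empty, such that no $G_\xx$ with $\xx_C=\bc$ has an edge between $A$
and $B$.
\end{lemma}

\begin{proof}
All outcomes in this proof restrict to $\bc$ on $C$. Start with $A=\{k\}$ and
$B=[k-1]\setminus C$. No edge joins these sets, because $\pa_\xx(k)=C$. Now let
$j>k$, and suppose that $[j-1]\setminus C=A\sqcup B$ with no edge between $A$
and $B$ in any $G_\xx$. Since $\pa_\xx(j)$ is a clique of $G_\xx$, it cannot
meet both $A$ and $B$.

Suppose that $\pa_\xx(j)$ meets $A$ and $\pa_\yy(j)$ meets $B$. Then
$\pa_\xx(j)\subseteq A\cup C$ and $\pa_\yy(j)\subseteq B\cup C$. Choose an
outcome $\zz$ that agrees with $\xx$ on $A\cup C$ and with $\yy$ on $B\cup C$.
By \eqref{eq:stage} we have $S_j(\xx)=S_j(\zz)=S_j(\yy)$. So
$\pa_\xx(j)=\pa_\yy(j)$ meets both $A$ and $B$, which is impossible.

If no $\pa_\xx(j)$ meets $B$, add $j$ to $A$. Otherwise, as we just saw, no
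$\pa_\xx(j)$ meets $A$, and we add $j$ to $B$. Neither choice creates an edge
between the two sets, so we can continue up to $j=p$.
\end{proof}

With $A$ and $B$ as constructed, we attach to $S$ the saturated statement
\[
\sigma_S\colon\qquad X_A\ind X_B\mid X_C=\bc.
\]

\begin{lemma}\label{lem:sigma}
The statement $\sigma_S$ has the following properties.
\begin{enumerate}
\item It implies the stage statement of $S$ by symmetry and decomposition.
\item Its binomials lie in $\ker(\varphi_\TT)$.
\item It belongs to $\J(\TT)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $k\in A$ and $[k-1]\setminus C\subseteq B$.

(2) Let $\xx$ range over the outcomes with $\xx_C=\bc$. If $j\in A$, then
$\pa_\xx(j)\subseteq A\cup C$, so by \eqref{eq:stage} the label $\theta_j(\xx)$
depends only on $\xx_A$. If $j\notin A$, then $\pa_\xx(j)\subseteq B\cup C$
(for $j\in C$ because $j<\min A$), so $\theta_j(\xx)$ depends only on $\xx_B$.
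Therefore $m(\ba\bb\bc)$ is a function of $\ba\in\RR_A$ times a function of
$\bb\in\RR_B$, and the $2\times2$ minors of $(m(\ba\bb\bc))_{\ba,\bb}$ vanish.

(3) We show by induction on $j\ge k$ that
$X_{A\cap[j]}\ind X_{B\cap[j]}\mid X_C=\bc$ is in $\J(\TT)$. For $j=k$ this is
the stage statement of $S$. Let $j>k$, and put $A'=A\cap[j-1]$ and
$B'=B\cap[j-1]$. Assume that $j\in A$; for $j\in B$, exchange the roles of $A$
and $B$. If $\xx_C=\bc$, then $\pa_\xx(j)\subseteq A'\cup C$, so weak union and
specialization turn the stage statement of $S_j(\xx)$ into
\[
X_j\ind X_{B'}\mid X_{A'\cup C}=\xx_{A'}\bc.
\]
Since $\xx_{A'}$ is arbitrary, absorption gives
$X_j\ind X_{B'}\mid X_{A'},X_C=\bc$. By symmetry and contraction with the
induction hypothesis, $X_{A'\cup\{j\}}\ind X_{B'}\mid X_C=\bc$ is in $\J(\TT)$.
\end{proof}

\section{Algebraic description of decomposable context-specific models}
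\label{sec:alg}

We now show that the statements $\sigma_S$ account for all equations of the
model. We then locate them in the context DAGs.

\subsection{Main results}

\begin{example}
In Example~\ref{ex:running}, the construction for either $3$-stage starts from
$A=\{3\}$ and $B=\{2\}$. The vertex $4$ joins $B$ in the context $X_1=0$ and
joins $A$ in the context $X_1=1$. We obtain $X_3\ind X_{\{2,4\}}\mid X_1=0$ and
$X_{\{3,4\}}\ind X_2\mid X_1=1$, whose binomials are the twelve $2\times2$
minors of
\[
\begin{pmatrix}
p_{0000}&p_{0001}&p_{0100}&p_{0101}\\
p_{0010}&p_{0011}&p_{0110}&p_{0111}
\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}
p_{1000}&p_{1001}&p_{1010}&p_{1011}\\
p_{1100}&p_{1101}&p_{1110}&p_{1111}
\end{pmatrix}.
\]
Each $4$-stage repeats one of these minors, and the remaining stages have
$B=\varnothing$. By the next theorem the twelve minors generate $P_\TT$.
\end{example}

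\begin{theorem}\label{thm:main}
Let $\TT$ be a CStree for which every $G_\xx$ is perfect, and let
$I=\sum_S I_{\sigma_S}$, where $S$ runs over all stages. Then
\[
I=I_{\sat(\TT)}=P_\TT=\ker(\varphi_\TT).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:sigma}(3) and \eqref{eq:sound} give
$I\subseteq I_{\sat(\TT)}\subseteq P_\TT$. Two inclusions remain.

\smallskip
\emph{The inclusion $P_\TT\subseteq\ker(\varphi_\TT)$.}
Give the labels arbitrary positive values, and rescale the vector
$(m(\xx))_{\xx\in\RR}$ to a distribution $f$. By Lemma~\ref{lem:sigma}(2), $f$
satisfies every $\sigma_S$. Hence $f\in\MM(\TT)$ by Lemma~\ref{lem:sigma}(1)
and Lemma~\ref{lem:chain}. A homogeneous $g\in P_\TT$ vanishes at $f$, and so
also at $(m(\xx))_\xx$. Thus the polynomial $\varphi_\TT(g)$ vanishes on the
positive orthant and is zero.

\smallskip
\emph{The inclusion $\ker(\varphi_\TT)\subseteq I$.}
The map $\varphi_\TT$ sends each variable to a monomial of degree $p$, so its
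kernel is spanned by the binomials
\[
p_{\xx^1}\cdots p_{\xx^n}-p_{\yy^1}\cdots p_{\yy^n}
\qquad\text{with}\qquad
\prod_{\ell}m(\xx^\ell)=\prod_{\ell}m(\yy^\ell).
\]
Fix such a binomial. For a stage $S$ with statement
$\sigma_S\colon X_A\ind X_B\mid X_C=\bc$, a \emph{swap} exchanges the $A$-parts
of two members of the list $\xx^1,\ldots,\xx^n$ that restrict to $\bc$ on $C$:
\[
(\ba\bb\bc,\ \ba'\bb'\bc)\longmapsto(\ba'\bb\bc,\ \ba\bb'\bc).
\]
A swap preserves $p_{\xx^1}\cdots p_{\xx^n}$ modulo $I$, and it preserves
$\prod_\ell m(\xx^\ell)$ by Lemma~\ref{lem:sigma}(2). It suffices to transform
the list $(\xx^\ell)$ into the list $(\yy^\ell)$ by swaps.

Suppose that $\xx^\ell$ and $\yy^\ell$ agree on $[k-1]$ for every $\ell$, as
they do for $k=1$. For a $k$-stage $S$ put
\[
N_S=\{\ell:S_k(\xx^\ell)=S\}=\{\ell:S_k(\yy^\ell)=S\}.
\]
The exponent of $\theta_{S,s}$ in $\prod_\ell m(\xx^\ell)$ is the number of
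$\ell\in N_S$ with $x^\ell_k=s$, and likewise for the $\yy^\ell$. So
$(y^\ell_k)_{\ell\in N_S}$ is a rearrangement of $(x^\ell_k)_{\ell\in N_S}$.
Apply this rearrangement to the $A$-parts of the $\xx^\ell$ with $\ell\in N_S$.
This is a sequence of swaps, since transpositions generate all permutations. As
$\min A=k$, it leaves the first $k-1$ entries alone and makes
$x^\ell_k=y^\ell_k$ for $\ell\in N_S$. The sets $N_S$ partition $[n]$, so after
treating every $k$-stage the two lists agree on $[k]$. After the step $k=p$
they are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:HC}]
By Lemma~\ref{lem:perfect} and Theorem~\ref{thm:main}, the binomials of
$\sat(\TT)$ generate $P_\TT$, and $P_\TT$ is the toric ideal
$\ker(\varphi_\TT)$. The swaps above connect any two samples with the same
number of occurrences of each label, which is the defining property of a Markov
basis \cite{DSt98}. A distribution that factorizes is a zero of
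$\ker(\varphi_\TT)=I_{\sat(\TT)}$. Conversely, a distribution that is a zero of
$I_{\sat(\TT)}$ satisfies every $\sigma_S$, so it factorizes by
Lemma~\ref{lem:sigma}(1) and Lemma~\ref{lem:chain}. Neither direction requires
positivity.
\end{proof}

\begin{remark}
Theorem~\ref{thm:HC} stays true if $\sat(\TT)$ is replaced by the set of all
saturated statements satisfied throughout $\MM(\TT)$, whether or not they can
be derived from the axioms. Indeed, the ideal of that set lies between
$I_{\sat(\TT)}$ and $P_\TT$.
\end{remark}

This completes the proof of the main theorem. For the other two theorems we
need a converse. It is due to Duarte and G\"orgen \cite[Theorem 10]{DG20}, and
we include a proof.

\begin{lemma}\label{lem:converse}
If $P_\TT$ is generated by differences of monomials, then $\TT$ is balanced.
\end{lemma}

\begin{proof}
Eliminating one label of each stage identifies the target of $\psi_\TT$ with a
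polynomial ring in which the labels are pairwise non-proportional polynomials
of degree one. By unique factorization, different monomials in the labels
remain different there. So a difference of monomials that lies in
$\ker(\psi_\TT)$ also lies in $\ker(\varphi_\TT)$, and
$P_\TT\subseteq\ker(\varphi_\TT)$. For $v,w$ in a stage $S$, the quadric
$p_{vs+}p_{wr+}-p_{vr+}p_{ws+}$ is in $P_\TT$ by \eqref{eq:sound}. Applying
$\varphi_\TT$ gives
\[
m(v)\,m(w)\,\theta_{S,s}\,\theta_{S,r}\,
\bigl(t(vs)t(wr)-t(vr)t(ws)\bigr)=0,
\]
and \eqref{eq:balanced} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
One direction is Lemma~\ref{lem:perfect}. For the other, combine
Theorem~\ref{thm:main} with Lemma~\ref{lem:converse}.
\end{proof}

\subsection{Directed moralization}\label{sec:moral}
A \emph{context DAG} is a DAG $G$ on a set $[p]\setminus D$, with all edges
pointing from smaller to larger vertices, together with a context $X_D=\be$.
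Let $\glo(G)$ consist of the statements $X_A\ind X_B\mid X_U,X_D=\be$ for which
$U$ $d$-separates $A$ from $B$ in $G$, and let $\sat(G)$ consist of the
saturated ones. If $A$, $B$ and $U$ partition the vertices, then $d$-separation
means that no vertex of $A$ is adjacent to, or shares a child with, a vertex of
$B$ \cite[Proposition 3.25]{L96}.

We recall the minimal context DAGs from \cite[Section 3.2]{DS22}. A context
$X_D=\be$ is \emph{minimal} if it is the context of a nontrivial statement in
$\J(\TT)$ that is not a specialization of a statement in $\J(\TT)$ with a
smaller context. Every nontrivial statement in $\J(\TT)$ is therefore a
specialization of one with a minimal context, possibly itself. The DAG $G$ of a
minimal context $X_D=\be$ is the minimal I-MAP of the statements with that
context: for $i<j$ outside $D$, it has the edge $i\to j$ unless
\begin{equation}\label{eq:imap}
X_i\ind X_j\mid X_{[j-1]\setminus(D\cup\{i\})},\ X_D=\be
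\end{equation}
belongs to $\J(\TT)$. That $G$ is an I-MAP means that
$\glo(G)\subseteq\J(\TT)$; this holds for the DAG built in this way from any
set of statements closed under the first five axioms \cite{VP90}.

Other collections of DAGs are also allowed in \cite[Section 5.2]{ADV}. To cover
both cases, we say that a collection $\GG$ of context DAGs \emph{represents}
$\TT$ if either
\begin{enumerate}
\item[(a)] $\GG$ is the collection of minimal context DAGs of $\TT$, or
\item[(b)] apart from trivial statements, $\J(\TT)$ consists of the statements
in $\bigcup_{G\in\GG}\glo(G)$ and their specializations.
\end{enumerate}

The \emph{directed moralization} of a context DAG adds the edge $i\to j$
whenever $i<j$ have a common child. Repeating the operation until nothing
changes produces a perfect DAG $G^{\per}$.

\begin{theorem}\label{thm:moral}
Let $\GG$ represent the CStree $\TT$. Then $\TT$ is balanced if and only if
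\[
P_\TT=\sum_{G\in\GG}I_{\sat(G^{\per})}.
\]
Moreover, let $\TT$ be balanced, and for each $G\in\GG$ let $G'$ be obtained
from $G$ by any number of directed moralizations, possibly none. Then
\[
P_\TT=\sum_{G\in\GG}I_{\sat(G')}=\sum_{G\in\GG}I_{\glo(G')},
\]
and $\J(\TT)$ is the closure of $\bigcup_{G\in\GG}\glo(G')$ under the CSI
axioms.
\end{theorem}

\begin{proof}
The first displayed equality implies that $\TT$ is balanced, by
Lemma~\ref{lem:converse}. It remains to prove the second part, which includes
the case $G'=G^{\per}$. Adding edges creates no $d$-separations, so
$\glo(G')\subseteq\glo(G)\subseteq\J(\TT)$ for every $G\in\GG$.

Let $S$ be a $k$-stage whose statement
$\sigma_S\colon X_A\ind X_B\mid X_C=\bc$ is nontrivial. By
Lemma~\ref{lem:sigma}(3), it is a specialization of a statement
\begin{equation}\label{eq:lifted}
X_A\ind X_B\mid X_{C\setminus D},\ X_D=\bc_D
\end{equation}
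in $\J(\TT)$, where $D\subseteq C$ and $X_D=\bc_D$ is the context of some
$G\in\GG$. In case (b) we choose $G$ so that \eqref{eq:lifted} is in $\glo(G)$,
and then $G$ has no edge between $A$ and $B$. The same is true in case (a).
Indeed, if one of $i<j$ is in $A$ and the other is in $B$, then $j\ge k$, so
$C\subseteq[j-1]$. Symmetry, decomposition and weak union then turn
\eqref{eq:lifted} into \eqref{eq:imap}.

A child of a vertex of $A$ is larger than $k$, so it is not in $C$, and it is
not in $B$ either. It therefore lies in $A$ and has no parent in $B$. Thus $A$
and $B$ share no child, and directed moralization adds no edge between them.
Repeating this argument shows that in $G'$ they are still neither adjacent nor
share a child. Hence \eqref{eq:lifted} belongs to $\sat(G')$.

The binomials of $\sigma_S$ are among those of \eqref{eq:lifted}. By
Theorem~\ref{thm:main} and \eqref{eq:sound},
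\[
P_\TT=\sum_S I_{\sigma_S}\subseteq\sum_{G\in\GG}I_{\sat(G')}
\subseteq\sum_{G\in\GG}I_{\glo(G')}\subseteq P_\TT.
\]
Finally, the closure of $\bigcup_G\glo(G')$ lies in $\J(\TT)$ and contains
every $\sigma_S$. By Lemma~\ref{lem:sigma}(1) it contains every stage
statement, so it equals $\J(\TT)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro-moral}]
Apply Theorem~\ref{thm:moral} to the minimal context DAGs. Its last assertion
says that the implied statements do not change. By Lemma~\ref{lem:chain}, a
positive distribution then lies in $\MM(\TT)$ exactly when it satisfies
$\glo(G^{\per})$ for every minimal context DAG $G$. This says that its
conditional distribution in the context of $G$ belongs to the decomposable
model of the perfect DAG $G^{\per}$.
\end{proof}

\end{document}
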